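\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Asymptotic Cost of Finitely Many Switchings in the Relaxation
of Nonlocal Fractional Control Problems of Sobolev Type}
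\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure how much is lost when relaxed controls are replaced by ordinary controls with at most $N$ switchings. The system is a Sobolev type Caputo equation of order $0<\alpha<1$ in a Hilbert space, with an integral cost, a nonlocal control condition of integral form, and a compact control set. We assume that the data are smooth, that the nonlocal term is small, and that the controls act in finitely many directions. The last condition is automatic for a finite dimensional state or a finite control set. We prove that $N^{\alpha}$ times the loss converges, and we express the limit through a periodic cell problem. No uniqueness, regularity or second order condition is imposed on the relaxed solutions. When the limit is positive, we obtain a selection principle among the relaxed solutions and the limiting density of the switching times. Where two control values are mixed, the cell problem is solved explicitly.
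\end{abstract}

\section{Introduction}

Viscoelastic bodies, porous media and electrochemical devices respond to their whole past, and fractional derivatives are a standard way of describing this \cite{KST}. In many such models the time derivative acts on an operator applied to the state. The equation is then said to be of Sobolev type \cite{FWZ}. The initial state may also be tied to the later evolution, which leads to nonlocal conditions \cite{By}.

An optimal control problem without convexity need not have a solution. The classical remedy is relaxation \cite{Wa}: one solves a convexified problem and approximates its solution by rapidly switching controls. Liu, Liu and Fu \cite{LLF} justified this procedure for fractional evolution equations. Debbouche, Nieto and Torres \cite{DNT} studied it for Sobolev type systems with several controls and a nonlocal control condition. Relaxed controls for fractional systems are also used in \cite{Go,RN}. These works are qualitative. Yet the motivation given in \cite{DNT} is computational, and a computed control can switch only finitely often. One therefore wants to know how much is lost with $N$ switchings, which relaxed solution should be approximated, and where the switchings should be placed.

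For ordinary differential equations, upper bounds for the rounding error are given by Sager, Bock and Diehl \cite{SBD}. Penalization of the total variation of the control is studied by Caponigro et al.\ \cite{CGPT} and by Marko and Wachsmuth \cite{MW}. The closest exact results come from the theory of microstructure. M\"uller \cite{Mu} and Alberti and M\"uller \cite{AM} found the energy and the locally periodic structure of minimizers of scalar singularly perturbed variational problems. Giuliani, Lebowitz and Lieb \cite{GLL} proved that two-valued ground states are periodic for completely monotone interaction kernels. In those problems the nonlocal energy is scalar and positive, and it is given from the start. In a control problem it has to be extracted from the dynamics. It is then vector valued and indefinite, and the relaxed solutions may be nonunique, degenerate and merely measurable.

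Motivated by these questions, we consider a system of order $0<\alpha<1$ with a compact control set. Let $V$ be the relaxed value and $V_N$ the best value with at most $N$ switchings. Our hypotheses (H1)--(H3) concern only the data: smoothness, smallness of the nonlocal term, and finite dimensional action of the controls. We prove that
\begin{equation}\label{main}
\lim_{N\to\infty}N^{\alpha}(V_N-V)
=\min_{\mu}\left(\int_I\Phi_\mu(t)^{\frac1{1+\alpha}}\,dt\right)^{1+\alpha},
\end{equation}
where $\mu$ runs over the relaxed solutions and $\Phi_\mu(t)$ is the value of a periodic cell problem. If $\mu$ mixes two control values at time $t$, with weights $1-\vartheta$ and $\vartheta$, then
\[
\Phi_\mu(t)=2\kappa\cos\frac{\pi\alpha}{2}\,
\sum_{j=1}^\infty\frac{\sin^2(\pi j\vartheta)}{(\pi j)^{2+\alpha}} .
\]
Here $\kappa$ is the scalar product of the jump of the velocity and the jump of the state gradient of the Hamiltonian. This term is an effect of memory: the factor $\cos(\pi\alpha/2)$ vanishes at $\alpha=1$. The limit \eqref{main} may be zero. Under a strict positivity condition, it is zero exactly when the original problem has a solution. If it is positive, asymptotically optimal controls accumulate only at minimizers $\mu$ in \eqref{main}, and their switching times have a limiting density proportional to $\Phi_\mu^{1/(1+\alpha)}$. To our knowledge, no result of this kind is available for fractional systems. The form of \eqref{main} is familiar from quantization theory \cite{GL}.

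The main step is an inequality that compares a control with its own moving averages. Its error is summable over all scales, and this replaces any coercivity assumption. At the scale $1/N$ we use the Young measures on patterns of \cite{AM}. At intermediate scales the inequality gives a constraint in the spirit of compensated compactness \cite{Ta}. The oscillations that survive are real parts of holomorphic functions with values in the null space of a Hermitian form. Their distributions are Jensen measures, as in \cite{BS,Po}. We show that the cell energy is plurisubharmonic along this null space, so these oscillations cannot lower the cost.

The text is arranged as follows. Section~\ref{s2} formulates the problems and the hypotheses. Section~\ref{s3} contains the estimates for the control system. Section~\ref{s4} is devoted to the cell problem. The main theorems are proved in Section~\ref{s5}, and Section~\ref{s6} gives conclusions.

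\section{Preliminaries}\label{s2}

Let $0<\alpha<1$ and $I:=[0,a]$. Consider the system
\begin{gather}
L\,{}^CD_t^{\alpha}[Mx(t)]+Ex(t)=f(t,x(t),u(t)),\qquad t\in I,\label{sys1}\\
x(0)+\int_I h(t,x(t),u(t))\,dt=x_0,\label{sys2}
\end{gather}
with $u(t)\in U$, where $U$ is a compact metric space. The state space $X$ is a real separable Hilbert space, $Y$ and $Z$ are Banach spaces, $M:X\to Z$ and $L:Z\to Y$ are isomorphisms, and $E:X\to Y$ is bounded. Differential operators are included by taking for $X$ the domain of $M$ with its graph norm. The functions $f$, $h$ and $g$ map $I\times X\times U$ into $Y$, $X$ and $\R$, respectively. The original problem is
\[
J(u):=\int_I g(t,x(t),u(t))\,dt\longrightarrow\inf \tag{$P$}
\]
over measurable controls. Multiple controls correspond to $U=U_1\times\dots\times U_r$.

A \emph{step function} is a right continuous function that is constant between the points of a locally finite set. Its discontinuities are called \emph{switchings}, and $\#u$ is their number. For $N\in\mathbb N$ and $\eps>0$ we put
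\[
V_N:=\inf\{J(u):\#u\le N\},\qquad
V^\eps:=\inf\{J(u)+\eps^{1+\alpha}\#u\},
\]
where $u:I\to U$ runs over step functions.

A \emph{relaxed control} is a Borel family $\mu=(\mu_t)_{t\in I}$ of probability measures on $U$. We write $\psi(\mu_t):=\int_U\psi\,d\mu_t$, use the same notation for signed measures, and identify $u$ with $(\delta_{u(t)})$. The set $\mathcal R(I)$ of relaxed controls is compact and metrizable in the weak$^*$ topology of $L^1(I,C(U))^*$ \cite{Wa}. The same holds for $\mathcal R(\R)$. When needed, a control is extended outside $I$ by a fixed point of $U$. Vector valued functions on $I$ are extended by zero. The relaxation problem is
\[
J(\mu):=\int_I g(t,x(t),\mu_t)\,dt\longrightarrow\inf,\qquad \mu\in\mathcal R(I), \tag{$RP$}
\]
and $V$ denotes its value. We use measures because $f$ and $h$ may be nonlinear in $u$.

\begin{definition}
Let $K(t):=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $K(t):=0$ otherwise. The left and right fractional integrals are $I_+^\alpha y:=K*y$ and $I_-^\alpha y:=K(-\,\cdot)*y$. The Caputo derivative is ${}^CD^\alpha_t x:=\frac{d}{dt}I_+^{1-\alpha}(x-x(0))$.
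\end{definition}

With $\hat y(\xi):=\int y(t)e^{-i\xi t}dt$, the operators $I_\pm^\alpha$ have the symbols $(\pm i\xi)^{-\alpha}$. Moreover,
\begin{equation}\label{modK}
\|K(\cdot+\tau)-K\|_{L^1(\R)}\le C|\tau|^\alpha .
\end{equation}

\begin{definition}
Put $F(t,x,u):=M^{-1}L^{-1}(f(t,x,u)-Ex)$. A trajectory of \eqref{sys1}--\eqref{sys2} for $\mu\in\mathcal R(I)$ is a function $x\in C(I,X)$ such that
\begin{equation}\label{state}
x=x_0-\int_Ih(t,x(t),\mu_t)\,dt+I_+^\alpha F(\cdot,x,\mu)\quad\text{on }I.
\end{equation}
\end{definition}

For $p,\lambda\in X$ we define
\[
H(t,x,p,\lambda,u):=g+\langle p,F\rangle-\langle\lambda,h\rangle,\qquad
W(t,x,p,\lambda,u):=(F,\partial_xH,h,g)\in\W:=X^3\times\R .
\]
The first two components of $y\in\W$ are denoted by $y^F$ and $y^G$. The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] The functions $F,h,g$ and their Fr\'echet derivatives in $x$ are continuous. They are Lipschitz in $(t,x)$ on bounded sets, uniformly in $u$.
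\item[(H2)] $\|\partial_xF\|\le c_1$, $\|\partial_xh\|\le c_2$ and $c_2\int_0^aE_\alpha(c_1t^\alpha)\,dt<1$, where $E_\alpha$ is the Mittag--Leffler function.
\item[(H3)] There is $m\in\mathbb N$ such that each set $W(t,x,p,\lambda,U)$ lies in an affine subspace of dimension at most $m$.
\end{itemize}

\begin{remark}
Hypothesis (H3) holds if $\dim X<\infty$, or if $U$ is finite. It also holds if $f,h,g$ are affine in finitely many continuous real functions of $u$, with coefficients depending on $(t,x)$. For $h=0$, (H2) puts no restriction on the size of $c_1$ or $a$.
\end{remark}

On the complexification $\W_\C$, with scalar products linear in the first argument, we consider the Hermitian form
\[
q(\zeta):=\re\bigl(e^{-i\pi\alpha/2}\langle\zeta^F,\zeta^G\rangle\bigr).
\]
For a bounded, compactly supported $y:\R\to\W$, we put
\begin{equation}\label{En}
\En(y):=\int_\R\langle y^G,I_+^\alpha y^F\rangle\,dt
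=\frac1\pi\int_0^\infty\xi^{-\alpha}q(\hat y(\xi))\,d\xi .
\end{equation}
We also fix $\gamma:=\min\{\alpha,1-\alpha\}$ and $k:=\frac12\mathbf 1_{[-1,1]}$. For any kernel $b$ we write $b_\delta:=\delta^{-1}b(\cdot/\delta)$.

\begin{lemma}[see \cite{CRV,CV}]\label{known}
Let $S$ be a Polish space.
\begin{itemize}
\item[(1)] A Borel subset of $I\times S$ has a Lebesgue measurable projection on $I$, and a Lebesgue measurable selection over this projection.
\item[(2)] Let $z_n:I\to S$ be measurable, with tight image measures. Then a subsequence generates a Young measure $(\sigma_t)$. This means that
\[
\int_I\Psi(t,z_n(t))\,dt\to\int_I\int_S\Psi(t,z)\,d\sigma_t(z)\,dt
\]
for each Carath\'eodory function $\Psi$ for which $\Psi(\cdot,z_n)$ is uniformly integrable. If $\Psi\ge0$ is lower semicontinuous, the lower limit of the left side is at least the right side.
\end{itemize}
\end{lemma}

Finally, let $v$ be a bounded, measurable, stationary process with values in a finite dimensional subspace $T\subset\W$, and let $Q$ be a Hermitian form. By Bochner's theorem there is a finite real measure $S^Q$ such that
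\begin{equation}\label{boch}
\Ex\,Q\bigl((b*v)(0)\bigr)=\int_\R|\hat b|^2\,dS^Q\qquad\text{for all }b\in L^1(\R,\C).
\end{equation}
It is nonnegative if $Q\ge0$ on $T_\C$. For $Q=|\cdot|^2$ we simply write $S$.

\section{Auxiliary Results}\label{s3}

We start with the state and adjoint equations. In this section the constants do not depend on the controls.

\begin{lemma}\label{wp}
Each $\mu\in\mathcal R(I)$ has a unique trajectory $x_\mu$. There is a unique pair $(p_\mu,\lambda_\mu)\in C(I,X)\times X$ with
\begin{equation}\label{adj}
p_\mu=I_-^\alpha G,\qquad\lambda_\mu=\int_IG\,dt,\qquad
G(t):=\partial_xH(t,x_\mu(t),p_\mu(t),\lambda_\mu,\mu_t).
\end{equation}
The vectors $\lambda_\mu$ are bounded, and $x_\mu,p_\mu$ are bounded in $C^\alpha(I,X)$. The map $\mu\mapsto(x_\mu,p_\mu,\lambda_\mu,J(\mu))$ is continuous for uniform convergence. In particular, $(RP)$ has a solution.
\end{lemma}

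\begin{proof}
The operator $(1-c_1I_+^\alpha)^{-1}=\sum_jc_1^jI_+^{j\alpha}$ is positive and bounded on every $L^s(I)$, and it maps $1$ to $E_\alpha(c_1t^\alpha)$. Applying it and integrating over $I$, we get from (H2) that
\begin{equation}\label{comp}
0\le\psi\le b+c_2\int_I\psi+c_1I_\pm^\alpha\psi
\quad\Longrightarrow\quad\|\psi\|_{L^s(I)}\le C\|b\|_{L^s(I)},\qquad s=2,\infty,
\end{equation}
for bounded $\psi$. The case of $I_-^\alpha$ follows by reversing time.

For a given $x(0)$, the Volterra equation $x=x(0)+I^\alpha_+F(\cdot,x,\mu)$ has a unique solution. Two such solutions differ by at most $E_\alpha(c_1t^\alpha)$ times the distance of their initial values. Thus $x(0)\mapsto x_0-\int_Ih$ is a contraction. Likewise, for a given $\lambda$, the equation $G=\partial_xg+(\partial_xF)^*I_-^\alpha G-(\partial_xh)^*\lambda$ has a unique bounded solution, and $\lambda\mapsto\int_IG$ is a contraction. The bounds follow from \eqref{comp} and \eqref{modK}.

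Let $\mu^n\to\mu$ and put $y_n(t):=W(t,x_\mu(t),p_\mu(t),\lambda_\mu,\mu^n_t-\mu_t)$. A continuous function on $I\times U$ is a uniform limit of continuous functions with finite dimensional range. Hence
\begin{equation}\label{weak}
\Bigl|\int_Ib\,y_n\,dt\Bigr|\to0\qquad\text{for all }b\in L^1(I).
\end{equation}
With \eqref{modK}, this gives $I_\pm^\alpha y_n\to0$ uniformly on $I$. Now apply \eqref{comp}, first to $|x_{\mu^n}-x_\mu|$ and then to $|G_n-G-y_n^G|$, where $G_n$ corresponds to $\mu^n$. Both tend to zero uniformly, and the continuity follows.
\end{proof}

From now on, $H_\mu(t,u)$ and $W_\mu(t,u)$ denote $H$ and $W$ at $(t,x_\mu(t),p_\mu(t),\lambda_\mu,u)$, and
\[
\theta_\mu(t):=W_\mu(t,\mu_t).
\]
The function $W_\mu$ is continuous, and it is $\alpha$-H\"older in $t$, uniformly in $u$. By the uniqueness in Lemma~\ref{wp},
\begin{equation}\label{same}
W_\mu(t,\nu_t)=\theta_\mu(t)\text{ a.e.}\quad\Longrightarrow\quad
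(x_\nu,p_\nu,\lambda_\nu,J(\nu))=(x_\mu,p_\mu,\lambda_\mu,J(\mu)).
\end{equation}
The next lemma is a version of the classical increment formula. We use the notation
\[
[y]:=\|I_+^\alpha y\|_{L^2(I)}+\|I_-^\alpha y\|_{L^2(I)}+\Bigl|\int y\,dt\Bigr| .
\]

\begin{lemma}\label{incr}
Let $\mu,\nu\in\mathcal R(I)$ and $y(t):=W_\mu(t,\nu_t-\mu_t)$. Then
\begin{equation}\label{inc}
\Bigl|J(\nu)-J(\mu)-\int_IH_\mu(t,\nu_t-\mu_t)\,dt-\En(y)\Bigr|\le C[y]^2 .
\end{equation}
Moreover, for $t,t'\in I$ and $(x,p,\theta):=(x_\mu,p_\mu,\theta_\mu)$,
\begin{multline}\label{sym}
H_\mu(t,\mu_{t'}-\mu_t)+H_\mu(t',\mu_t-\mu_{t'})
=-\langle\theta^G(t')-\theta^G(t),x(t')-x(t)\rangle\\
-\langle\theta^F(t')-\theta^F(t),p(t')-p(t)\rangle+O(|t'-t|^{\alpha+\gamma}).
\end{multline}
\end{lemma}

\begin{proof}
Put $z:=x_\nu-x_\mu$. By \eqref{state} and \eqref{comp}, $\|z\|_{L^2}+|z(0)|\le C[y]$. Also,
\[
z=z(0)+I_+^\alpha y^F+I_+^\alpha r,\qquad |r|\le c_1|z| .
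\]
Let $\delta F:=F(t,x_\nu,\nu_t)-F(t,x_\mu,\mu_t)$, and define $\delta h$ similarly. By \eqref{state} and \eqref{adj}, $\int_I\langle G,z\rangle=\int_I(\langle p_\mu,\delta F\rangle-\langle\lambda_\mu,\delta h\rangle)$. Therefore
\begin{align*}
J(\nu)-J(\mu)&=\int_I\bigl(H(t,x_\nu,p_\mu,\lambda_\mu,\nu_t)-H_\mu(t,\mu_t)-\langle G,z\rangle\bigr)dt\\
&=\int_IH_\mu(t,\nu_t-\mu_t)\,dt+\int_I\langle y^G,z\rangle\,dt+O(\|z\|_{L^2}^2).
\end{align*}
Since $\int_I\langle y^G,z\rangle-\En(y)=\langle\int y^G,z(0)\rangle+\int_I\langle I_-^\alpha y^G,r\rangle=O([y]^2)$, we obtain \eqref{inc}.

By (H1) and the H\"older bounds, uniformly in $u$,
\[
H_\mu(t',u)-H_\mu(t,u)=\langle W^G_\mu(t,u),x(t')-x(t)\rangle+\langle W_\mu^F(t,u),p(t')-p(t)\rangle+O(|t'-t|^{\alpha+\gamma}).
\]
We integrate this against $\mu_{t}-\mu_{t'}$ and use $W_\mu(t,\mu_{t'})=\theta(t')+O(|t'-t|^\alpha)$. This gives \eqref{sym}.
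\end{proof}

\begin{lemma}\label{poinc}
Let $r$ be bounded and supported in finitely many disjoint bounded intervals $Q$, with zero mean on each of them. Then
\[
\|I_\pm^\alpha r\|_{L^2}^2\le C\sum_Q|Q|^{2\alpha}\int_Q|r|^2 .
\]
The same holds over one period for periodic $r$, with $I^\alpha_\pm$ defined by their symbols and $C$ independent of the period.
\end{lemma}

\begin{proof}
If a test function $\psi$ has mean $\psi_Q$ on $Q$, then
\[
\int_Q|\psi-\psi_Q|^2\le|Q|^{2\alpha}\iint_{Q\times Q}\frac{|\psi(t)-\psi(t')|^2}{|t-t'|^{1+2\alpha}}\,dt\,dt' .
\]
The sum of the double integrals is at most $C\int|\xi|^{2\alpha}|\hat\psi|^2$, or its periodic analogue. Since $\int\langle r,\psi\rangle=\sum_Q\int_Q\langle r,\psi-\psi_Q\rangle$, the claim follows by duality.
\end{proof}

The following inequality is the basis of all our lower bounds.

\begin{lemma}\label{aver}
For all $\mu\in\mathcal R(I)$ and $0<\delta\le1$,
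\begin{equation}\label{key}
\frac1\pi\int_0^\infty\xi^{-\alpha}\bigl(1-\hat k(\delta\xi)^2\bigr)\,q(\hat\theta_\mu(\xi))\,d\xi
\le J(\mu)-V+C\delta^{\alpha+\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_\mu$. We apply Lemma~\ref{incr} to the relaxed control $\nu_t:=\int k_\delta(\tau)\mu_{t+\tau}\,d\tau$. Then $y=y_0+r$, where $y_0:=k_\delta*\theta-\theta$. The remainder $r$ is bounded and supported in $[-\delta,a+\delta]$, and it is $O(\delta^\alpha)$ on $[\delta,a-\delta]$. Thus $\|r\|_{L^1}$ and $\|I^\alpha_\pm r\|_\infty$ are $O(\delta^\alpha)$. By \eqref{modK}, so is $\|I_\pm^\alpha y_0\|_\infty$, and $\int y_0=0$. It follows that
\[
[y]^2=O(\delta^{2\alpha}),\qquad\En(y)=\En(y_0)+O(\delta^{2\alpha}).
\]
Up to $O(\delta)$, the linear term of \eqref{inc} equals $\iint_{I\times I}k_\delta(t'-t)H_\mu(t,\mu_{t'}-\mu_t)\,dt\,dt'$. We symmetrize and use \eqref{sym}. On $I$, the increments of $x_\mu$ and $p_\mu$ are those of $I_+^\alpha\theta^F$ and $I_-^\alpha\theta^G$. Extending the integration to $\R^2$ costs $O(\delta)$. Hence the linear term is
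\[
-\int k_\delta(\tau)\,\En\bigl(\theta(\cdot+\tau)-\theta\bigr)\,d\tau+O(\delta^{\alpha+\gamma}).
\]
In the representation \eqref{En}, this term multiplies $q(\hat\theta)$ by $-2(1-\hat k(\delta\xi))$, while $\En(y_0)$ multiplies it by $(1-\hat k(\delta\xi))^2$. The sum of these factors is $-(1-\hat k(\delta\xi)^2)$. Since $J(\nu)\ge V$, \eqref{key} follows.
\end{proof}

\section{Optimal Periodic Switching Patterns}\label{s4}

In this section $A\subset\W$ is a compact set whose convex hull $\PP$ has dimension at most $m$. We denote by $T$ the linear span of $A-A$, and by $\ri\PP$ the relative interior of $\PP$. Constants $C$ depend only on $\alpha$, $m$ and a bound for $A$.

Let $y:\R\to\W$ be bounded and $\ell$-periodic, with Fourier coefficients $\hat y_j$ and frequencies $\xi_j:=2\pi j/\ell$. Its energy per unit time is the mean value of $\langle y^G,I_+^\alpha(y-\hat y_0)^F\rangle$, that is,
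\begin{equation}\label{e}
e(y):=2\sum_{j\ge1}\xi_j^{-\alpha}q(\hat y_j)=\int_0^\infty K(\tau)\cor_y(\tau)\,d\tau .
\end{equation}
Here $\cor_y(\tau)$ is the mean value of $\langle y^G,(y(\cdot-\tau)-\hat y_0)^F\rangle$. This function has a bounded primitive, so the improper integral converges. If $r$ is $\ell$-periodic and has zero mean on each cell $Q$ of a partition of $[0,\ell]$, then Lemma~\ref{poinc} gives
\begin{equation}\label{pert}
|e(y+r)-e(y)|\le C(\|y\|_\infty+\|r\|_\infty)\Bigl(\frac1\ell\sum_Q|Q|^{2\alpha}\int_Q|r|^2\Bigr)^{1/2}.
\end{equation}

\begin{definition}\label{cell}
A \emph{pattern} is a periodic step function $w:\R\to A$. Its number of switchings per unit time is $d(w)$. For $\theta\in\PP$ we put
\[
\Phi(A,\theta):=\inf d(w)^\alpha e(w),\qquad\varphi(A,\theta):=\inf\bigl(e(w)+d(w)\bigr),
\]
where $w$ runs over the patterns with mean value $\theta$.
\end{definition}

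We omit $A$ when it is fixed. By Carath\'eodory's theorem there is a pattern of period one and mean $\theta$ with $d\le m+1$. Hence $\Phi,\varphi\le C$. Replacing $w$ by $w(\cdot/s)$ changes $(e,d)$ into $(s^\alpha e,d/s)$. If $q\ge0$ on $T_\C$, minimization over $s$ gives
\begin{equation}\label{phiPhi}
\varphi=c_\alpha\Phi^{\frac1{1+\alpha}}\ge0,\qquad c_\alpha:=(1+\alpha)\alpha^{-\frac\alpha{1+\alpha}} .
\end{equation}

\begin{lemma}\label{round}
Let $Q$ be a bounded interval and $w:Q\to A$ a step function. Let $\nu=(1-\beta)w+\beta b$, with $\beta:Q\to[0,1]$ and $b:Q\to\PP$ measurable. Then there is a step function $w':Q\to A$ such that
\[
\int_Qw'=\int_Q\nu,\qquad\#w'\le\#w+2m+1,\qquad|\{w'\ne w\}|\le\int_Q\beta .
\]
\end{lemma}

\begin{proof}
We may assume $\int_Q\beta>0$. Let $w=w_i$ on its intervals of constancy $Q_i$. Consider the vectors $(l_i)$ with
\[
0\le l_i\le|Q_i|,\qquad\sum l_i=\int_Q\beta,\qquad\sum l_iw_i=\int_Q\beta w .
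\]
They form a nonempty polytope, defined by at most $m+1$ independent equations. At a vertex, at most $m+1$ of the $l_i$ lie strictly between their bounds. Fix a vertex, and let $B$ be the union of the initial segments of the $Q_i$ of lengths $l_i$. The point $\int\beta b/\int\beta$ is a convex combination of $m+1$ points of $A$. Cut $B$ at $m$ points into parts with the corresponding proportions, and let $w'$ take these values there. Put $w'=w$ outside $B$.
\end{proof}

We call $w'$ a \emph{rounding} of $\nu$. With $\beta=1$ and $w$ constant, any $\PP$-valued function can be rounded with at most $2m+1$ switchings.

\begin{lemma}\label{prop}
The following properties hold.
\begin{itemize}
\item[(1)] If $\theta\in\ri\PP$ and $q$ takes a negative value on $T_\C$, then $\varphi(\theta)=-\infty$.
\item[(2)] For $\theta\in\PP$, one has $\limsup_{\beta\downarrow0}\sup_{b\in\PP}\varphi((1-\beta)\theta+\beta b)\le\varphi(\theta)$. In particular, $\varphi$ is upper semicontinuous on $\ri\PP$.
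\item[(3)] Let $q\ge0$ on $T_\C$, and let $\zeta\in T_\C$ satisfy $q(\zeta)=0$. If $\theta(s):=\theta_0+\re(\zeta e^{2\pi is})\in\ri\PP$ for all $s$, then $\varphi(\theta_0)\le\int_0^1\varphi(\theta(s))\,ds$.
\item[(4)] If $q$ is positive definite on $T_\C$, then $\Phi(\theta)=0$ if and only if $\theta\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Take a small $\zeta\in T_\C$ with $q(\zeta)<0$. The function $\theta+\re(\zeta e^{2\pi i\tau})$ has values in $\PP$ and negative energy. Round it on short cells. By \eqref{pert}, we get a pattern with mean $\theta$ and negative energy. Now dilate it.

(2) Let $w$ be a pattern with mean $\theta$, and let $R$ be a large multiple of its period. Round $(1-\beta)w+\beta b$ on $[0,R]$ and extend periodically. The new pattern has mean $(1-\beta)\theta+\beta b$ and switching rate at most $d(w)+(2m+2)/R$. As $\beta\to0$, it tends to $w$ in $L^2(0,R)$, uniformly in $b$, so its energy tends to $e(w)$. Finally, if $\theta\in\ri\PP$, then $(1-\beta)\theta+\beta\PP$ is a relative neighbourhood of $\theta$.

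(3) Fix $0<\eta<1$. For each $s$ choose a pattern $w_s$ with mean $\theta(s)$ and $e(w_s)+d(w_s)<\varphi(\theta(s))+\eta$. Choose a period $R_s>1/\eta$ of it, and $0<\beta_s<\eta R_s^{-2\alpha}$. We apply Vitali's covering theorem at the Lebesgue points of $\varphi(\theta(\cdot))$. It gives finitely many disjoint closed intervals $B_i\subset[0,1]$ and points $s_i\in B_i$ such that
\[
\sum_i|B_i|>1-\eta,\qquad\sum_i|B_i|\varphi(\theta(s_i))\le\int_0^1\varphi(\theta(s))\,ds+\eta,\qquad
\theta(B_i)\subset(1-\beta_i)\theta(s_i)+\beta_i\PP .
\]
Here the index $i$ stands for $s_i$.

For large $\ell$, place in $\ell B_i$ as many consecutive cells of length $R_i$ as possible. On these cells write $\theta(\tau/\ell)=(1-\beta_i)\theta(s_i)+\beta_ib(\tau)$, and round $(1-\beta_i)w_i+\beta_ib$ on each of them. Divide the rest of $[0,\ell]$ into at most $\eta\ell+O(1)$ cells of length at most one, and round $\theta(\tau/\ell)$ there. We obtain an $\ell$-periodic pattern $w$ with the same integral as $\theta(\cdot/\ell)$ on every cell. Its mean is $\theta_0$, and
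\[
d(w)\le\sum_i|B_i|d(w_i)+C\eta+o(1)\qquad(\ell\to\infty).
\]
A null vector of a nonnegative form lies in its kernel, so $e(w)=e(w-\theta(\cdot/\ell))$. Let $y$ be the $\ell$-periodic function equal to $w_i-\theta(s_i)$ on the cells of length $R_i$ in $\ell B_i$, and to zero on the other cells. By \eqref{pert},
\[
|e(w)-e(y)|\le C\Bigl(\sum_i|B_i|R_i^{2\alpha}\beta_i+\eta+o(1)\Bigr)^{1/2}\le C\sqrt\eta+o(1).
\]
As $\ell\to\infty$, $\cor_y\to\sum_i|B_i|\cor_{w_i}$ pointwise and boundedly. The primitives of $y$, hence those of $\cor_y$, are bounded uniformly in $\ell$. Thus $e(y)\to\sum_i|B_i|e(w_i)$ by \eqref{e}. We let $\ell\to\infty$ and then $\eta\to0$.

(4) If $\theta\in A$, use the constant pattern. Otherwise let $w$ have mean $\theta$, and dilate it so that $d(w)=1$. Then $k_{1/4}*w=w$ at least half of the time. So the mean value of $|k_{1/4}*w-\theta|^2$ is at least $\frac12\dist(\theta,A)^2$. Since $\hat k(\xi/4)^2\le C|\xi|^{-\alpha}$ and $q$ is definite, $e(w)$ is bounded below by a positive constant.
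\end{proof}

Recall that a continuous function on $\W_\C$ is plurisubharmonic if it is subharmonic on each complex line. We call a probability measure $\sigma$ on $\W_\C$ with finite second moment a \emph{Jensen measure} if $\Psi(0)\le\int\Psi\,d\sigma$ for all continuous plurisubharmonic $\Psi$ of at most quadratic growth.

\begin{lemma}\label{jensen}
Let $q\ge0$ on $T_\C$ and $\theta\in\ri\PP$. Let $\sigma$ be a Jensen measure carried by the set of $\zeta\in T_\C$ with $q(\zeta)=0$ and $\theta+\re\zeta\in\PP$. Then
\[
\varphi(\theta)\le\int\varphi(\theta+\re\zeta)\,d\sigma(\zeta).
\]
\end{lemma}

\begin{proof}
The integral makes sense because the strict sublevel sets of $\varphi$ are projections of Borel sets. Fix $0<\beta<1$ and put $\varphi_\beta(z):=\varphi((1-\beta)z+\beta\theta)$. This function is bounded, nonnegative and upper semicontinuous on
\[
O:=\{z\in\theta+T:(1-\beta)z+\beta\theta\in\ri\PP\}.
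\]
The set $O$ contains the $3r$-neighbourhood of $\PP$ in $\theta+T$ for some $r>0$. For $j>\sup\varphi/r$ and $z\in\theta+T$, define
\[
\psi_j(z):=\max\Bigl\{\sup_{z'\in O}\bigl(\varphi_\beta(z')-j|z-z'|\bigr),\ j\dist(z,\PP)\Bigr\}.
\]
These functions are Lipschitz, and on $\PP$ they decrease to $\varphi_\beta$.

Each $\psi_j$ satisfies the mean value inequality of Lemma~\ref{prop}(3) at every $z$, for all small null vectors $\zeta$. Indeed, the second entry of the maximum is convex. If the first entry is the larger one at $z$, then $\dist(z,\PP)<r$ and only points with $|z'-z|<r$ matter in the supremum. We then apply Lemma~\ref{prop}(3) to $\varphi_\beta$ at these $z'$, and translate $z$ and $z'$ together.

Let $\Pi$ be the orthogonal projection onto the complex subspace $\{\zeta\in T_\C:q(\zeta)=0\}$. We have shown that $\zeta\mapsto\psi_j(\theta+\re\Pi\zeta)$ is plurisubharmonic. Hence
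\[
\varphi(\theta)\le\psi_j(\theta)\le\int\psi_j(\theta+\re\zeta)\,d\sigma .
\]
Let $j\to\infty$. Then let $\beta\to0$, using Lemma~\ref{prop}(2) and Fatou's lemma for bounded functions.
\end{proof}

A \emph{random pattern} is a stationary random step function $w:\R\to A$ with a finite expected number $d(w)$ of switchings per unit time. Its time average $\bar w:=\lim_{R\to\infty}(k_R*w)(0)$ exists almost surely, by Birkhoff's theorem. If $q\ge0$ on $T_\C$, we put
\[
e(w):=2\int_{]0,\infty[}\xi^{-\alpha}\,dS^q(\xi)\in[0,\infty],
\]
where $S^q$ is given by \eqref{boch} for $v=w-\Ex w(0)$. For a uniformly shifted periodic pattern this agrees with \eqref{e}. We show that random patterns are no better than periodic ones.

\begin{theorem}\label{stat}
If $q\ge0$ on $T_\C$, then $\Ex\,\varphi(\bar w)\le e(w)+d(w)$ for every random pattern $w$.
\end{theorem}

\begin{proof}
Assume $e(w)<\infty$. The conditional laws given $\bar w$ are stationary, and $e$ and $d$ are affine in the law. So we may suppose that $\bar w=\theta$ is deterministic. Then $S(\{0\})=0$ for $v=w-\theta$. Replacing $A$ by the support of the law of $w(0)$ can only increase $\varphi$. So we may also suppose that $\theta\in\ri\PP$.

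We periodize $w$ without mixing positive and negative frequencies. Fix $0<\eta<1/2$. Convolve $(1-\eta)\mathbf 1_{[0,1]}$ with a concentrated Schwartz probability density whose Fourier transform has compact support. This gives $\chi\ge0$ and $B>0$ with
\[
\sum_{n\in\mathbb Z}\chi(s+n)=1-\eta,\qquad\int_0^1\chi\ge1-2\eta,\qquad\supp\hat\chi\subset[-B,B].
\]
Let $b$ be a real even Schwartz function with $0\le\hat b\le1$ and $\hat b=1$ on $[-2B,2B]$. Define the $\ell$-periodic functions
\[
r(\tau):=\sum_n\chi(\tau/\ell+n)\,(b_\ell*v)(\tau+n\ell),\qquad
z(\tau):=\sum_n\chi(\tau/\ell+n)\,v(\tau+n\ell)-r(\tau).
\]
Then $\hat z_j=\ell^{-1}\int_\R\chi(\tau/\ell)e^{-i\xi_j\tau}(v-b_\ell*v)(\tau)\,d\tau$. Since $\hat\chi\,(1-\hat b)=0$, we have $\hat z_0=0$. By \eqref{boch},
\[
\Ex\,e(z)=2\int_\R\sum_{j\ge1}\xi_j^{-\alpha}\,|\hat\chi(2\pi j-\ell\xi)|^2\,(1-\hat b(\ell\xi))^2\,dS^q(\xi).
\]
In each nonzero term, $|\xi_j-\xi|\le B/\ell\le|\xi|/2$, and in particular $\xi>0$. By Parseval's identity,
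\[
\sum_{j\in\mathbb Z}|\hat\chi(2\pi j-\ell\xi)|^2=\int_0^1\Bigl|\sum_n\chi(s+n)e^{in\ell\xi}\Bigr|^2ds\le1 .
\]
Dominated convergence now yields $\limsup_{\ell\to\infty}\Ex\,e(z)\le e(w)$.

The functions $s\mapsto(b_\ell*v)(\ell s)$ are uniformly bounded and uniformly Lipschitz. Their mean square $\int\hat b(\ell\xi)^2dS$ tends to $S(\{0\})=0$. Hence $\|r\|_\infty\to0$ in probability. Thus the event $\Omega_\ell$ that $\theta-r/\eta$ takes all its values in $\PP$ has probability tending to one. On this event,
\[
\theta+z(\tau)=\sum_n\chi(\tau/\ell+n)\,w(\tau+n\ell)+\eta\bigl(\theta-r(\tau)/\eta\bigr)
\]
is a convex combination of points of $\PP$, in which $w(\tau)$ has the weight $\chi(\tau/\ell)$.

Let $\ell$ be a multiple of $R$. Round $\theta+z$ on the cells of length $R$ in $[0,\ell]$, with $\beta=1-\chi(\cdot/\ell)$. The mean of $\beta$ is at most $2\eta$. We obtain a pattern $w'$ with mean $\theta$, and Lemma~\ref{round} and \eqref{pert} give
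\[
\varphi(\theta)\le e(w')+d(w')\le e(z)+CR^\alpha\sqrt\eta+\frac{\#(w|_{[0,\ell]})}{\ell}+\frac{2m+2}R\qquad\text{on }\Omega_\ell .
\]
The right side is nonnegative also outside $\Omega_\ell$. We take expectations and let $\ell\to\infty$, $\eta\to0$ and $R\to\infty$, in this order.
\end{proof}

For two values the cell problem can be solved. The optimality of square waves for completely monotone kernels, and the reduction to exponential kernels, are due to \cite{GLL}; see also \cite{Mu}. We need a version for random patterns, so we give a proof.

\begin{theorem}\label{square}
Let $A=\{A_0,A_1\}$ and $\theta=(1-\vartheta)A_0+\vartheta A_1$, where $0<\vartheta<1$. Suppose that $\kappa:=\langle A_1^F-A_0^F,A_1^G-A_0^G\rangle\ge0$. Then
\begin{equation}\label{two}
\Phi(\theta)=2\kappa\cos\frac{\pi\alpha}2\,\sum_{j\ge1}\frac{\sin^2(\pi j\vartheta)}{(\pi j)^{2+\alpha}} .
\end{equation}
Let $\kappa>0$, and let a random pattern satisfy $\bar w=\theta$ almost surely, $d:=d(w)>0$ and $d^\alpha e(w)=\Phi(\theta)$. Then $w$ is the uniformly shifted square wave that alternates between $A_1$, for a time $2\vartheta/d$, and $A_0$, for a time $2(1-\vartheta)/d$.
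\end{theorem}

\begin{proof}
The case $\kappa=0$ is trivial. Let $w$ be a random pattern with $\bar w=\theta$ and rate $d>0$. Write $w=\theta+v\,(A_1-A_0)$ with $v\in\{-\vartheta,1-\vartheta\}$, and let $S$ be the spectral measure of $v$. Then $e(w)=\kappa\cos(\pi\alpha/2)\int|\xi|^{-\alpha}dS$. Moreover, $|\xi|^{-\alpha}$ is a positive multiple of $\int_0^\infty c^{1-\alpha}(c^2+\xi^2)^{-1}dc$.

Fix $c>0$, and let $\psi_0$ be the bounded solution of $c^2\psi_0-\psi_0''=v$. For any bounded Lipschitz process $\psi$ that is jointly stationary with $v$, completing the square gives
\[
\int\frac{dS}{c^2+\xi^2}=\Ex(v\psi_0)\ge\Ex(2v\psi-\psi'^2-c^2\psi^2).
\]
For the square wave of rate $d$, the function $c^2\psi_0$ takes a single value $s\in\,]-\vartheta,1-\vartheta[$ at all switchings, by reflection symmetry. For general $v$, let $\psi$ equal $s/c^2$ at the switchings and solve $c^2\psi-\psi''=v$ boundedly elsewhere. Let $l\in\,]0,\infty]$ be the length of the interval of constancy containing $0$. Integration over each interval of constancy gives
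\[
\int\frac{dS}{c^2+\xi^2}\ge\frac{\vartheta(1-\vartheta)}{c^2}-\frac2{c^3}\,\Ex\Bigl((s-v(0))^2\,\frac{\tanh(cl/2)}l\Bigr),
\]
with equality for the square wave.

Intervals of each of the two kinds occur at rate $d/2$. So the conditional mean of $1/l$ is $d/(2\vartheta)$ given $w(0)=A_1$, and $d/(2-2\vartheta)$ given $w(0)=A_0$. The function $z\mapsto z\tanh(c/(2z))$ is strictly concave on $[0,\infty[$. By Jensen's inequality, the square wave minimizes $\int(c^2+\xi^2)^{-1}dS$, and equality forces $l$ to take the stated values. We integrate over $c$. Finally, the square wave has $\xi_j=\pi jd$ and $|\hat v_j|=|\sin(\pi j\vartheta)|/(\pi j)$, which gives \eqref{two}.
\end{proof}

\section{Main Results}\label{s5}

For $\mu\in\mathcal R(I)$, let $A_\mu(t):=W_\mu(t,\supp\mu_t)$, and let $T_\mu(t)$ be the span of $A_\mu(t)-A_\mu(t)$. By (H3), Section~\ref{s4} applies to this set. The barycentre $\theta_\mu(t)$ belongs to $\ri\conv A_\mu(t)$. We define
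\[
\Phi_\mu(t):=\Phi(A_\mu(t),\theta_\mu(t)),\qquad\varphi_\mu(t):=\varphi(A_\mu(t),\theta_\mu(t)).
\]
Each pattern in $A_\mu(t)$ is the image of a periodic step function in $\supp\mu_t$ with the same switchings. Such a function is described by finitely many values and lengths. The constraints and the costs are Borel in $t$ and these parameters. By Lemma~\ref{known}(1), $\Phi_\mu$ and $\varphi_\mu$ are measurable, and nearly optimal patterns can be chosen measurably in $t$. Both functions are bounded above.

Before the main theorems we prove an upper and a lower estimate.

\begin{lemma}\label{upper}
If $\mu$ solves $(RP)$, then
\[
\limsup_{\eps\to0}\eps^{-\alpha}(V^\eps-V)\le\int_I\varphi_\mu\,dt,
\]
and $q\ge0$ on $T_\mu(t)_\C$ for a.e.\ $t\in I$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_\mu$, and let $\Lambda>\int_I\varphi_\mu$ be a real number. Choose measurably periodic step functions $w_t:\R\to\supp\mu_t$ such that $z_t:=W_\mu(t,w_t(\cdot))$ has mean $\theta(t)$ and
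\[
\int_I\bigl(e(z_t)+d(w_t)\bigr)dt<\Lambda .
\]
We may assume that the periods and the rates $d(w_t)$ are bounded. Indeed, on a set of small measure we can use the patterns of period one given by Carath\'eodory's theorem. By \eqref{same}, we may replace $\mu_t$ by the distribution of $w_t$ over a period.

Fix $R>0$. Divide $I$ into equal cells $Q$ of length $R\eps'$, where $\eps'/\eps\to1$. For each cell, independently, choose $t_Q$ uniformly in $Q$, and then $s_Q$ uniformly in a period of $w_{t_Q}$. Define the random control
\[
u(t):=w_{t_Q}(s_Q+t/\eps'),\qquad t\in Q .
\]
Then $\eps'\,\Ex\,\#u\le\int_Id(w_t)\,dt+a/R$. We estimate the expectation of each term in \eqref{inc}.

For $t\in Q$, the law of $u(t)$ is the average of $\mu$ over $Q$. So the linear term has the expectation
\[
\sum_Q\frac1{|Q|}\iint_{Q\times Q}H_\mu(t,\mu_{t'}-\mu_t)\,dt\,dt'
=O(\eps^\alpha)\sum_Q\frac1{|Q|}\iint_{Q\times Q}|\theta(t')-\theta(t)|\,dt\,dt'+O(\eps^{\alpha+\gamma}),
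\]
by \eqref{sym}. This is $o(\eps^\alpha)$, because translations are continuous in $L^1$.

Let $\theta_Q$ be the mean of $\theta$ on $Q$. We split $y(t)=W_\mu(t,u(t))-\theta(t)$ as $y_1+y_2+y_3+y_4$, where on $Q$
\[
y_1:=z_{t_Q}(s_Q+t/\eps')-\theta(t_Q),\qquad y_2:=\theta(t_Q)-\theta_Q,\qquad y_3:=\theta_Q-\theta(t),
\]
and $|y_4|\le C\eps^\alpha$. Both $\Ex\|y_2\|_{L^2}^2$ and $\|y_3\|_{L^2}$ tend to zero. By Lemma~\ref{poinc}, $[y_3]=o(\eps^\alpha)$. The restrictions of $y_1+y_2$ to different cells are bounded, centred and independent. Therefore
\[
\Ex[y_1+y_2]^2\le C\eps^{2\alpha}\sum_{1\le j\le C/\eps}j^{2\alpha-2}+C\eps=o(\eps^\alpha).
\]
It follows that $\Ex[y]^2=o(\eps^\alpha)$.

In the expansion of $\En(y)$, the terms containing $y_3$ are $O([y_3])$. The remaining terms containing $y_4$ are $O(\eps^\alpha[y_1+y_2]+\eps^{2\alpha})$. Since the cells are independent and $\Ex(y_1\mid t_Q)=0$ on $Q$, we get
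\[
\Ex\,\En(y)=\sum_Q\Ex\,\En(\mathbf 1_Qy_1)+\sum_Q\Ex\,\En(\mathbf 1_Qy_2)+o(\eps^\alpha).
\]
The second sum is $O(\eps^\alpha\,\Ex\|y_2\|^2_{L^2})=o(\eps^\alpha)$. The first sum equals $\eps'^\alpha\int_Ie_R(z_t)\,dt$, where
\[
e_R(z):=\int_0^R(1-\tau/R)K(\tau)\cor_z(\tau)\,d\tau .
\]
Since $V^\eps\le\Ex(J(u)+\eps^{1+\alpha}\#u)$, we conclude that
\[
\limsup_{\eps\to0}\eps^{-\alpha}(V^\eps-V)\le\int_I\bigl(e_R(z_t)+d(w_t)\bigr)dt+\frac aR .
\]
The periods are bounded, so the primitives of $\cor_{z_t}$ are uniformly bounded. Hence $e_R(z_t)\to e(z_t)$ boundedly as $R\to\infty$. This proves the inequality.

As $V^\eps\ge V$ and $\varphi_\mu$ is bounded above, $\varphi_\mu>-\infty$ a.e. The last assertion now follows from Lemma~\ref{prop}(1).
\end{proof}

\begin{remark}
The condition $q\ge0$ is a fractional counterpart of Goh's necessary condition \cite{Goh}. We have
\[
q(\zeta)=\cos\frac{\pi\alpha}2\,\re\langle\zeta^F,\zeta^G\rangle+\sin\frac{\pi\alpha}2\,\im\langle\zeta^F,\zeta^G\rangle .
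\]
The contribution of the second term to the energy changes sign when a pattern is run backwards. It is absent for two values. For three or more values it makes the energy depend on the direction in which they are visited.
\end{remark}

\begin{lemma}\label{lower}
Let $\eps_n\to0$, and let $u_n$ be step controls with $J(u_n)+\eps_n^{1+\alpha}\#u_n\le V+C\eps_n^\alpha$. Along a subsequence, $u_n$ converges to a solution $\mu$ of $(RP)$, and the maps $t\mapsto u_n(t+\eps_n\,\cdot)\in\mathcal R(\R)$ generate a Young measure $(\pi_t)$. For a.e.\ $t$, $\pi_t$ is the law of a stationary step function $w_t:\R\to\supp\mu_t$ with a finite switching rate $d(t)$. Let $z_t:=W_\mu(t,w_t(\cdot))$ and $e(t):=e(z_t)$. Then:
\begin{itemize}
\item[(1)] $\liminf\eps_n\sum_j\chi(t_{n,j})\ge\int_I\chi(t)d(t)\,dt$ for every continuous $\chi\ge0$, where $t_{n,j}$ are the switchings of $u_n$;
\item[(2)] $\liminf\eps_n^{-\alpha}(J(u_n)-V)\ge\int_Ie(t)\,dt$;
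\item[(3)] for a.e.\ $t$ and all $s>0$, $\varphi_\mu(t)\le s^\alpha e(t)+d(t)/s$;
\item[(4)] for a.e.\ $t$ at which $q$ is positive definite on $T_\mu(t)_\C$, $\bar z_t=\theta_\mu(t)$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: the limiting patterns.} The limits $\mu$ and $(\pi_t)$ exist by compactness, and $J(\mu)=V$ by Lemma~\ref{wp}. Shifting the pattern by $\tau$ amounts to replacing $t$ by $t+\eps_n\tau$, which does not change the limit. So $\pi_t$ is stationary for a.e.\ $t$, as in \cite{AM}.

Consider on $\mathcal R(\R)$ the number of switchings in $]0,1[$, taken as $+\infty$ if the control is not a step function there. It is lower semicontinuous, since step functions with boundedly many switchings have a.e.\ convergent subsequences. Lemma~\ref{known}(2) gives (1), and hence $d(t)<\infty$ a.e. Testing with $w\mapsto\int_0^1\psi(w(\tau))\,d\tau$, $\psi\in C(U)$, shows that $w_t(0)$ has the law $\mu_t$. Thus $z_t$ is a random pattern in $A_\mu(t)$ with $d(z_t)\le d(t)$.

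Write $\theta=\theta_\mu$ and $y_n(t):=W_\mu(t,u_n(t))-\theta(t)$. The functions $y_n$ take values in a fixed compact set. By \eqref{weak}, they tend to zero weakly in $L^2$, and $|\hat y_n|\to0$ pointwise and boundedly. By Lemma~\ref{wp},
\begin{equation}\label{split}
\theta_{u_n}=\theta+y_n+o(1)\quad\text{in }L^2(\R,\W).
\end{equation}
Let $S_t^Q$ be the spectral measures of $z_t-\theta(t)$. By Lemma~\ref{upper}, $S_t^q\ge0$. We claim that, for $Q=q$ or $Q=|\cdot|^2$, and for every continuous $\omega$ vanishing at infinity,
\begin{equation}\label{semi}
\frac1{2\pi}\int_\R\omega(\eps_n\xi)\,Q(\hat y_n(\xi))\,d\xi\to\int_I\int_\R\omega\,dS_t^Q\,dt .
\end{equation}
If $\omega=|\hat b|^2$ with $b\in L^1$, the left side is $\int Q(b_{\eps_n}*y_n)\,dt$. Up to $o(1)$ in $L^2(\R)$,
\begin{equation}\label{freeze}
(b_{\eps_n}*y_n)(t)=\mathbf 1_I(t)\int b(\tau)\bigl(W_\mu(t,u_n(t-\eps_n\tau))-\theta(t)\bigr)d\tau .
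\end{equation}
The right side is a bounded Carath\'eodory function of $t$ and of the pattern. So \eqref{semi} follows from Lemma~\ref{known}(2) and \eqref{boch}. Linear combinations of the functions $|\hat b|^2$ are uniformly dense, which proves the claim.

\textit{Step 2: the scale $\eps_n$.} Apply \eqref{key} to $u_n$ with $\delta=R\eps_n$, and divide by $\eps_n^\alpha$. The function $\omega(\xi):=\mathbf 1_{\xi>0}\,\xi^{-\alpha}(1-\hat k(R\xi)^2)$ is continuous and vanishes at $0$ and at infinity. Hence the term $\theta$ in \eqref{split} does not contribute in the limit. By \eqref{semi},
\[
\liminf\eps_n^{-\alpha}(J(u_n)-V)\ge2\int_I\int_{]0,\infty[}\xi^{-\alpha}\bigl(1-\hat k(R\xi)^2\bigr)\,dS_t^q\,dt .
\]
Letting $R\to\infty$, we obtain (2) from Fatou's lemma.

\textit{Step 3: the intermediate scales.} Put
\[
\Xi(\xi):=\int_{|\xi|}^\infty s^{-1-\alpha}\bigl(1-\hat k(s)^2\bigr)ds .
\]
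This function is continuous and vanishes at infinity, and $0<\Xi(0)<\infty$. The function $\omega_0:=|\hat k^2-\Xi/\Xi(0)|$ vanishes at $0$ and at infinity, so $\iint\omega_0(R\xi)\,dS_t\,dt\to0$ as $R\to\infty$. For fixed $R$, by \eqref{freeze}, $k_{R\eps_n}*y_n$ generates on $I$ the laws of $(k_R*z_t)(0)-\theta(t)$. As $R\to\infty$, these tend to the laws of $\bar z_t-\theta(t)$.

By \eqref{semi} and a diagonal argument, there are $\delta_n\to0$ with $\delta_n/\eps_n\to\infty$ and the following two properties. The functions $\tilde y_n:=k_{\delta_n}*y_n$ generate on $I$ the laws of $\bar z_t-\theta(t)$, and
\begin{equation}\label{diag}
\int_\R\omega_0(\delta_n\xi)\,|\hat y_n(\xi)|^2\,d\xi\to0 .
\end{equation}
Now multiply \eqref{key} by $\delta^{-1-\alpha}$ and integrate over $\delta\in[\delta_n,\eta]$, where $\eta\le1$ is fixed. We get
\[
\int_0^\infty\bigl(\Xi(\delta_n\xi)-\Xi(\eta\xi)\bigr)\,q(\hat\theta_{u_n})\,d\xi\le C(\eps_n/\delta_n)^\alpha+C\eta^\gamma .
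\]
Insert \eqref{split}. The mixed terms tend to zero by weak convergence, and $\int\Xi(\eta\xi)|\hat y_n|^2d\xi\to0$. Hence
\[
\limsup_{n\to\infty}\int_0^\infty\Xi(\delta_n\xi)\,q(\hat y_n)\,d\xi\le C\eta^\gamma+\int_0^\infty\bigl(\Xi(0)-\Xi(\eta\xi)\bigr)|\hat\theta|^2\,d\xi .
\]
The right side tends to zero with $\eta$. Define $\zeta_n\in L^2(\R,\W_\C)$ by $\hat\zeta_n(\xi):=2\cdot\mathbf 1_{\xi>0}\,\hat k(\delta_n\xi)\hat y_n(\xi)$, so that $\re\zeta_n=\tilde y_n$. By \eqref{diag} and Plancherel's theorem,
\begin{equation}\label{neg}
\limsup_{n\to\infty}\int_\R q(\zeta_n(t))\,dt\le0 .
\end{equation}

\textit{Step 4: Jensen measures.} The imaginary part of $\zeta_n$ is the Hilbert transform of $\tilde y_n$. So $\zeta_n$ is bounded in $L^4$, by the theorem of M.~Riesz, and $|\zeta_n(t)|\le C/|t|$ for large $|t|$. Since the $y_n$ take values in a compact set, there are finite rank orthogonal projections $\Pi_j$ with $\sup_n\|(1-\Pi_j)\zeta_n\|_{L^2}\to0$. Thus the sequence $\zeta_n$ is tight on bounded intervals. Along a further subsequence it generates a Young measure $(\sigma_t)_{t\in\R}$ with $\iint|\zeta|^4d\sigma_t\,dt<\infty$. Under $\sigma_t$, the variable $\re\zeta$ has the law of $\bar z_t-\theta(t)$ for $t\in I$, and it vanishes for $t\notin I$. We put $T_\mu(t):=\{0\}$ for $t\notin I$.

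Let $\mathcal P_s$ be the Poisson kernel. The function $t+is\mapsto(\mathcal P_s*\zeta_n)(t)$ belongs to the Hardy space $H^2$ of the upper half-plane. It tends to zero pointwise, since $|\hat y_n|\to0$ boundedly. If $\Psi$ is continuous, plurisubharmonic and of at most quadratic growth, then $\Psi(\mathcal P_s*\zeta_n)\le\mathcal P_s*\Psi(\zeta_n)$. In the limit,
\[
\Psi(0)\le\int_\R\mathcal P_s(t-\tau)\int\Psi\,d\sigma_\tau\,d\tau\qquad\text{for all }t\in\R,\ s>0 .
\]
For a.e.\ $t$, the measures $\int\mathcal P_s(t-\tau)\sigma_\tau\,d\tau$ converge weakly to $\sigma_t$ as $s\to0$, with bounded fourth moments. This holds at the common Lebesgue points of the fourth moment and of the integrals of a countable convergence determining family. The exceptional set does not depend on $\Psi$. So $\sigma_t$ is a Jensen measure for a.e.\ $t$.

Let $b\in\W$ be orthogonal to $T_\mu(t)$, and take
\[
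\Psi(\zeta)=\re\bigl(\langle\zeta,b\rangle^2\bigr)=\langle\re\zeta,b\rangle^2-\langle\im\zeta,b\rangle^2 .
\]
The first square vanishes $\sigma_t$-a.e., hence so does the second. Thus $\sigma_t$ is carried by $T_\mu(t)_\C$, where $q\ge0$. But \eqref{neg} gives $\iint q\,d\sigma_t\,dt\le0$. Therefore $q=0$ holds $\sigma_t$-a.e., for a.e.\ $t$. This proves (4).

Finally, Lemma~\ref{jensen} gives $\varphi_\mu(t)\le\Ex\,\varphi(A_\mu(t),\bar z_t)$. The random pattern $z_t(\cdot/s)$ has the same time average as $z_t$. Applying Theorem~\ref{stat} to it, we obtain (3).
\end{proof}

\begin{theorem}\label{T1}
Let $0<\alpha<1$ and assume (H1)--(H3). For every solution $\mu$ of $(RP)$, the function $\Phi_\mu$ is nonnegative a.e. The functional
\[
\mathcal C(\mu):=\int_I\Phi_\mu(t)^{\frac1{1+\alpha}}\,dt
\]
attains its minimum $\mathcal C_*$ on the set of solutions of $(RP)$, and
\[
\lim_{N\to\infty}N^\alpha(V_N-V)=\mathcal C_*^{1+\alpha},\qquad
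\lim_{\eps\to0}\eps^{-\alpha}(V^\eps-V)=c_\alpha\,\mathcal C_* .
\]
For a.e.\ $t$ at which a solution has the form $\mu_t=(1-\vartheta)\delta_{u_0}+\vartheta\delta_{u_1}$, the number $\Phi_\mu(t)$ is given by \eqref{two} with $A_i=W_\mu(t,u_i)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{upper} and \eqref{phiPhi}, $\Phi_\mu\ge0$ and $\int_I\varphi_\mu=c_\alpha\mathcal C(\mu)$ for each solution $\mu$. Let $\mathcal C_*$ be the infimum of $\mathcal C$ over the solutions. Then $\limsup\eps^{-\alpha}(V^\eps-V)\le c_\alpha\mathcal C_*$.

Choose step controls $u^\eps$ with $J(u^\eps)+\eps^{1+\alpha}\#u^\eps\le V^\eps+\eps$. Apply Lemma~\ref{lower} along a sequence that realizes the lower limit, with $\chi=1$ and $s=1$. It gives a solution $\mu$ with $c_\alpha\mathcal C(\mu)\le\liminf\eps^{-\alpha}(V^\eps-V)$. So the infimum is attained, and the second limit holds.

Put $D_*:=\alpha^{1/(1+\alpha)}\mathcal C_*$ and $B_*:=\alpha^{-\alpha/(1+\alpha)}\mathcal C_*$. Then $B_*+D_*=c_\alpha\mathcal C_*$ and $D_*^\alpha B_*=\mathcal C_*^{1+\alpha}$. If $\mathcal C_*>0$, we use $V_N\ge V^\eps-\eps^{1+\alpha}N$ with $\eps=D_*/N$. This gives
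\[
\liminf_{N\to\infty} N^\alpha(V_N-V)\ge D_*^\alpha(c_\alpha\mathcal C_*-D_*)=\mathcal C_*^{1+\alpha}.
\]
For $\mathcal C_*=0$ this inequality is trivial.

Conversely, let $(B,D)$ be a limit point of the bounded family $\bigl(\eps^{-\alpha}(J(u^\eps)-V),\,\eps\,\#u^\eps\bigr)$ as $\eps\to0$. Then $B+D=c_\alpha\mathcal C_*$. Using $u^\eps$ as a competitor for $V^{\eps/s}$, we get $s^\alpha B+D/s\ge c_\alpha\mathcal C_*$ for all $s>0$. Hence $D=\alpha B$, that is, $(B,D)=(B_*,D_*)$. Now take $\eps=(D_*+\eta)/N$ with $\eta>0$. Then $\#u^\eps\le N$ for large $N$, and so
\[
\limsup_{N\to\infty} N^\alpha(V_N-V)\le(D_*+\eta)^\alpha B_* .
\]
Let $\eta\to0$. The last assertion follows from Theorem~\ref{square}, since $q\ge0$ means $\kappa\ge0$.
\end{proof}

\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, suppose that $\mathcal C_*>0$. Let $u_N$ be step controls with $\#u_N\le N$ and $J(u_N)=V_N+o(N^{-\alpha})$. Then every subsequence has a further subsequence with the following properties.
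\begin{itemize}
\item[(1)] The controls converge to a solution $\mu$ of $(RP)$ with $\mathcal C(\mu)=\mathcal C_*$, and the trajectories converge uniformly to $x_\mu$.
\item[(2)] The switching times $t_{N,j}$ satisfy
\[
\frac1N\sum_j\delta_{t_{N,j}}\to\varrho(t)\,dt\quad\text{weakly},\qquad\varrho:=\Phi_\mu^{\frac1{1+\alpha}}/\mathcal C_* .
\]
\item[(3)] The maps $t\mapsto u_N(t+\cdot/N)$ generate a Young measure. For a.e.\ $t$ with $\varrho(t)>0$ and $\mu_t=(1-\vartheta)\delta_{u_0}+\vartheta\delta_{u_1}$, it is the law of a uniformly shifted square wave. This wave has period $2/\varrho(t)$ and spends the fraction $\vartheta$ of the time at $u_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eps=D_*/N$. By Theorem~\ref{T1}, $\eps^{-\alpha}(J(u_N)-V)\to B_*$, while $\eps\,\#u_N\le D_*$. Lemma~\ref{lower} gives
\[
c_\alpha\mathcal C_*\le c_\alpha\mathcal C(\mu)=\int_I\varphi_\mu\,dt\le\int_I\bigl(e(t)+d(t)\bigr)dt\le B_*+D_*=c_\alpha\mathcal C_* .
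\]
Together with Lemma~\ref{wp}, this proves (1). It also shows that $e(t)+d(t)=\varphi_\mu(t)$ a.e. By Lemma~\ref{lower}(3), the function $s\mapsto s^\alpha e(t)+d(t)/s$ is minimal at $s=1$. Hence $d(t)=\alpha e(t)$, and therefore
\[
d(t)=D_*\varrho(t),\qquad d(t)^\alpha e(t)=\Phi_\mu(t).
\]
By Lemma~\ref{lower}(1), each weak limit of the measures in (2) dominates $\varrho\,dt$. Its mass is at most $1=\int_I\varrho$, so (2) follows.

At the points considered in (3) we have $\Phi_\mu(t)>0$. So $0<\vartheta<1$ and $\kappa>0$. Thus $W_\mu(t,\cdot)$ separates $u_0$ from $u_1$, and $q$ is positive definite on $T_\mu(t)_\C$. By Lemma~\ref{lower}(4) and Theorem~\ref{square}, $w_t$ is the square wave of period $2/d(t)$. Changing the unit of time from $\eps$ to $1/N$ gives (3).
\end{proof}

Under strict positivity, the size of the loss decides whether the original problem is solvable.

\begin{corollary}
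Let $0<\alpha<1$ and assume (H1)--(H3). If $(P)$ has a solution, then $V_N-V=o(N^{-\alpha})$. Suppose instead that $(P)$ has no solution, and that $q$ is positive definite on $T_\mu(t)_\C$ a.e.\ for every solution $\mu$ of $(RP)$. Then $\lim N^\alpha(V_N-V)>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{T1}, $(P)$ has the value $V$. A solution $u$ of $(P)$ therefore solves $(RP)$. Each $A_u(t)$ is a single point, so $\mathcal C(u)=0$.

For the second assertion, suppose that $\mathcal C(\mu)=0$ for some solution $\mu$. By Lemma~\ref{prop}(4), $\theta_\mu(t)\in A_\mu(t)$ a.e. By Lemma~\ref{known}(1) there is a measurable $u$ with $W_\mu(t,u(t))=\theta_\mu(t)$. It solves $(P)$ by \eqref{same}, which is a contradiction. Since the minimum $\mathcal C_*$ is attained, it is positive.
\end{proof}

\begin{example}
Let $\Omega$ be a smooth bounded domain, $X=H^2(\Omega)\cap H_0^1(\Omega)$ and $0\ne b\in L^2(\Omega)$. Consider
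\[
{}^CD_t^\alpha(x-\Delta x)-\Delta x=u(t)\,b,\qquad x(0)=0,\qquad u(t)\in\{-1,1\},\qquad J(u)=\int_0^au(t)\,(b,x(t))_{L^2}\,dt .
\]
Hypotheses (H1)--(H3) hold. For a relaxed control, write $x=I_+^\alpha y$. Then
\[
J=\int_0^a\bigl((y,I_+^\alpha y)_{H^1}+\|\nabla x\|^2_{L^2}\bigr)dt .
\]
The integral of the first term is nonnegative, by the computation in \eqref{En}. Hence $V=0$, and the only relaxed solution is $\mu_t=\frac12(\delta_{-1}+\delta_1)$. Here $\kappa=4(b,(1-\Delta)^{-1}b)_{L^2}$. With $\zeta$ denoting Riemann's zeta function, Theorem~\ref{T1} gives
\[
\lim_{N\to\infty}N^\alpha V_N=\frac{8\,a^{1+\alpha}}{\pi^{2+\alpha}}\,\bigl(b,(1-\Delta)^{-1}b\bigr)_{L^2}\,\bigl(1-2^{-2-\alpha}\bigr)\,\zeta(2+\alpha)\cos\frac{\pi\alpha}2>0 .
\]
So the exponent $\alpha$ cannot be improved for any $0<\alpha<1$.
\end{example}

\section{Conclusions}\label{s6}

We obtained a quantitative form of the relaxation theorem for Sobolev type fractional systems with an integral nonlocal control condition. Under (H1)--(H3), the loss caused by allowing only $N$ switchings is $(\mathcal C_*^{1+\alpha}+o(1))N^{-\alpha}$, with no assumption on the relaxed solutions. When $\mathcal C_*>0$, the same cell problem selects among the relaxed solutions and determines the density of the switching times.

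We did not determine the order of the loss when $\mathcal C_*=0$. This happens, for instance, if $\partial_xH$ does not depend on the control. Nor did we treat the maximum of several functionals and the general state dependent constraints of \cite{DNT}, multipoint nonlocal conditions, or controls that violate (H3).

\begin{thebibliography}{99}

\bibitem{AM} Alberti, G., M\"uller, S.: A new approach to variational problems with multiple scales. Comm. Pure Appl. Math. 54, 761--825 (2001)

\bibitem{BS} Bu, S., Schachermayer, W.: Approximation of Jensen measures by image measures under holomorphic functions and applications. Trans. Amer. Math. Soc. 331, 585--608 (1992)

\bibitem{By} Byszewski, L.: Theorems about the existence and uniqueness of solutions of a semilinear evolution nonlocal Cauchy problem. J. Math. Anal. Appl. 162, 494--505 (1991)

\bibitem{CGPT} Caponigro, M., Ghezzi, R., Piccoli, B., Tr\'elat, E.: Regularization of chattering phenomena via bounded variation controls. arXiv:1303.5796

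\bibitem{CRV} Castaing, C., Raynaud de Fitte, P., Valadier, M.: Young Measures on Topological Spaces. Kluwer, Dordrecht (2004)

\bibitem{CV} Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Springer, Berlin (1977)

\bibitem{DNT} Debbouche, A., Nieto, J.J., Torres, D.F.M.: Optimal solutions to relaxation in multiple control problems of Sobolev type with nonlocal nonlinear fractional differential equations. J. Optim. Theory Appl. 174, 7--31 (2017); arXiv:1504.05153

\bibitem{FWZ} Fe\v{c}kan, M., Wang, J., Zhou, Y.: Controllability of fractional functional evolution equations of Sobolev type via characteristic solution operators. J. Optim. Theory Appl. 156, 79--95 (2013)

\bibitem{GLL} Giuliani, A., Lebowitz, J.L., Lieb, E.H.: Modulated phases of a 1D sharp interface model in a magnetic field. arXiv:0905.3758

\bibitem{Goh} Goh, B.S.: Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control 4, 716--731 (1966)

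\bibitem{Go} Gomoyunov, M.: Sensitivity analysis of value functional of fractional optimal control problem with application to construction of optimal feedback control. arXiv:2210.06053

\bibitem{GL} Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Springer, Berlin (2000)

\bibitem{KST} Kilbas, A.A., Srivastava, H.M., Trujillo, J.J.: Theory and Applications of Fractional Differential Equations. Elsevier, Amsterdam (2006)

\bibitem{LLF} Liu, X., Liu, Z., Fu, X.: Relaxation in nonconvex optimal control problems described by fractional differential equations. J. Math. Anal. Appl. 409, 446--458 (2014)

\bibitem{MW} Marko, J., Wachsmuth, G.: Integer optimal control problems with total variation regularization: optimality conditions and fast solution of subproblems. ESAIM Control Optim. Calc. Var. 29, 81 (2023)

\bibitem{Mu} M\"uller, S.: Singular perturbations as a selection criterion for periodic minimizing sequences. Calc. Var. Partial Differential Equations 1, 169--204 (1993)

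\bibitem{Po} Poletsky, E.A.: Holomorphic currents. Indiana Univ. Math. J. 42, 85--144 (1993)

\bibitem{RN} Raghavan, D., Nagarajan, S.: Properties of relaxed trajectories of non-linear fractional impulsive control systems. arXiv:2004.11188

\bibitem{SBD} Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. 133, 1--23 (2012)

\bibitem{Ta} Tartar, L.: H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. Proc. Roy. Soc. Edinburgh Sect. A 115, 193--230 (1990)

\bibitem{Wa} Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)

\end{thebibliography}

\end{document}
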